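# Short Convergence Proofs for Structured Stochastic Quasi-Newton Methods by Completing Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theory of the structured stochastic quasi-Newton method of Yang, Xu, Chen, Wen and Chen. Its hardest result is almost sure local superlinear convergence. We show that, once a secant pair is scaled to have inner product one, the change of the trace–log-determinant potential is at most a difference of two squares. One square measures the error of the pair, and the other measures the error of the BFGS matrix along the step. Summing this inequality gives the superlinear rate, under weaker conditions on the iterates and the sample sizes. The two global convergence theorems are also proved by completing a square. All proofs are self-contained.

## 1. Introduction

We are concerned with the finite-sum problem

$$
\min_{\theta\in\mathbb R^n}\ \Psi(\theta)=\frac1N\sum_{i=1}^N\psi_i(\theta). \tag{1}
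$$

In supervised learning, each component compares a model output $f(x_i,\theta)\in\mathbb R^m$ with a label $y_i$ through a loss $\ell$:

$$
\psi_i(\theta)=\ell(f(x_i,\theta),y_i). \tag{2}
$$

Structured quasi-Newton methods compute the accessible part of the Hessian and learn the remainder from secant pairs. They are classical for nonlinear least squares [7, 17]. Yang et al. [15] introduced a stochastic version, called S2QN. They established global convergence, a linear rate under the Polyak–Łojasiewicz (PŁ) condition, and local superlinear convergence. The last theorem is our main target, but we prove all three.

The local proof in [15] uses the matrix Bernstein inequality, the Borel–Cantelli lemma and two auxiliary matrix sequences. It also relies on two lemmas from [16] and on an argument of Griewank and Toint [9].

The simplest route we know in the literature is the trace–log-determinant analysis of Byrd and Nocedal [6]; see also [13, Section 6.4]. There the increment of the potential is separated into angle and curvature terms. The closest recent argument is that of An [1, Theorem 3.2], for a different algorithm, which already allows square-summable secant errors. It decomposes the gradient difference along and across the step and splits the increment into four terms. Two terms are estimated for small errors. The other two yield scalar limits, which are then recombined. A related splitting appears in [10, Lemma 2]. We use the same potential but need no splitting.

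For global convergence, the passage from $\liminf\|\nabla\Psi(\theta_k)\|=0$ to a full limit is usually made by contradiction, using two interlaced subsequences [2, 11, 15]. Bottou, Curtis and Nocedal [3, Corollary 4.12] instead control the increments of the expected squared gradient norm, under additional smoothness. In the noise regime of [15], their idea works along each sample path without that additional smoothness.

### 1.1. Contribution

This paper makes three simplifications.

(1) The analysis of the BFGS matrices is reduced to one inequality, (10) below. After the scaling $u^\top v=1$, the only estimate in its proof is $\ln\tau\le\tau-1$, and it holds for secant errors of any size. The potential [6] and the product form of the update [4] are classical. We have not seen this scaling and completion of squares used elsewhere.

(2) The probabilistic part of the local theorem is reduced to the variance of a binomial variable. Sample sizes of order $k^{1+\delta}$, $\delta>0$, are sufficient, whereas the condition used in [15] excludes even $k^2$.

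(3) Both global theorems follow from one pathwise inequality. No subsequences, unbiasedness or independence are needed.

## 2. Structure of the Hessian Matrix

For components of the form (2), let $f_j^i(\theta)$ be the $j$-th entry of $f(x_i,\theta)$, and put $J_f^i=[\nabla f_1^i,\dots,\nabla f_m^i]$. Write $\nabla_f\ell_i(\theta)$ and $\nabla_f^2\ell_i(\theta)$ for the derivatives of $\ell(\cdot,y_i)$ at $f(x_i,\theta)$. Then $\nabla^2\psi_i=H_i+\Pi_i$, where

$$
H_i=J_f^i\,\nabla_f^2\ell_i\,(J_f^i)^\top,\qquad
\Pi_i=\sum_{j=1}^m\nabla_{f_j}\ell_i\,\nabla^2f_j^i. \tag{3}
$$

Denoting the averages over $i$ by $H$ and $\Pi$, we have $\nabla^2\Psi=H+\Pi$.

## 3. Structured Stochastic Quasi-Newton Iterations

### 3.1. Regularized Iteration

Let $g_k$ be a gradient estimate and $B_k$ a symmetric Hessian estimate at $\theta_k$. With the unit step sizes used in the theorems of [15], S2QN reads

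$$
\theta_{k+1}=\theta_k+d_k,\qquad d_k=-(B_k+\lambda_kI)^{-1}g_k,\qquad k\ge1. \tag{4}
$$

For prescribed numbers $0<r_1<r_2$ and $\alpha_k>0$, the regularization is determined by

$$
\alpha_k\lambda_k=
\begin{cases}
2r_1/(\|g_{k-1}\|+r_1), & \|g_{k-1}\|<r_1,\\
2\|g_{k-1}\|/(\|g_{k-1}\|+r_2), & \|g_{k-1}\|>r_2,\\
1, & \text{otherwise}.
\end{cases} \tag{5}
$$

We use only the consequence $1\le\alpha_k\lambda_k\le2$.

### 3.2. Local Iteration

Given a sample $\mathcal S_k$ of indices, the local method is

$$
\theta_{k+1}=\theta_k-\big(H_{\mathcal S_k}(\theta_k)+\Lambda_k\big)^{-1}\nabla\Psi(\theta_k),
\qquad H_{\mathcal S_k}=\frac1{|\mathcal S_k|}\sum_{i\in\mathcal S_k}H_i. \tag{6}
$$

As in [15], the iteration is taken to be well defined. Its secant pairs are

$$
u_k=\theta_{k+1}-\theta_k,\qquad
v_k=\frac1{|\mathcal S_k|}\sum_{i\in\mathcal S_k}\big(J_f^i(\theta_{k+1})-J_f^i(\theta_k)\big)\nabla_f\ell_i(\theta_{k+1}). \tag{7}
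$$

Starting from a symmetric $\Lambda_1\succ0$, the BFGS update

$$
\Lambda_{k+1}=\Lambda_k-\frac{\Lambda_ku_ku_k^\top\Lambda_k}{u_k^\top\Lambda_ku_k}+\frac{v_kv_k^\top}{u_k^\top v_k} \tag{8}
$$

is applied whenever $u_k^\top v_k>0$. Otherwise $\Lambda_{k+1}$ may be any symmetric positive definite matrix, obtained for instance by skipping or damping.

## 4. Theoretical Analysis

The theorems are numbered as in [15] and are proved in Appendices A–C.

### 4.1. Global Convergence

Let $\{\mathcal F_k\}$ be a filtration such that $\theta_k$ is $\mathcal F_{k-1}$-measurable.

**Assumption 1.**

1.1) $\Psi\ge\Psi_{\inf}>-\infty$, and $\nabla\Psi$ is $L$-Lipschitz on $\mathbb R^n$.

1.2) For deterministic numbers $\sigma_k$, we have $\mathbb E[\|g_k-\nabla\Psi(\theta_k)\|^2\mid\mathcal F_{k-1}]\le\sigma_k^2$ almost surely.

1.3) For some $h>0$, every $B_k$ satisfies $0\preceq B_k\preceq hI$.

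This is Assumption 2 of [15] without the requirements of unbiasedness, conditional independence and $L\ge1$.

**Theorem 1.** *Let Assumption 1 hold, and let*

$$
\alpha_k\le\frac{r_1}{4r_2(L+h)},\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k\sigma_k^2<\infty.
$$

*Then the iterates (4) satisfy $\nabla\Psi(\theta_k)\to0$ almost surely.*

**Assumption 2 (PŁ condition).** For some $c>0$, the inequality $2c(\Psi(\theta)-\Psi_{\inf})\le\|\nabla\Psi(\theta)\|^2$ holds on $\mathbb R^n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\sigma_k^2\le M_\sigma\zeta^k$ for some $\zeta\in(0,1)$, and let*

$$
\alpha_k\equiv\alpha<\min\Big\{\frac{r_1}{4r_2(L+h)},\frac8c\Big\}.
$$

*Put $\mu=\max\{\Psi(\theta_1)-\Psi_{\inf},\,15M_\sigma/c\}$ and $\nu=\max\{\zeta,\,1-c\alpha/16\}$. Then the iterates (4) satisfy, almost surely,*

$$
\mathbb E[\Psi(\theta_k)\mid\mathcal F_0]-\Psi_{\inf}\le\mu\nu^{k-1}.
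$$

The conditioning can be omitted when $\theta_1$ is deterministic.

### 4.2. Local Convergence

We now turn to the iteration (6)–(8).

**Assumption 3.**

3.1) Almost surely $\sum_k\|\theta_k-\theta^*\|^2<\infty$, where $\theta^*$ is a minimizer with $\nabla^2\Psi(\theta^*)\succ0$ and $\Pi(\theta^*)\succ0$.

3.2) Near $\theta^*$, each $\nabla_f\ell_i$ is bounded, and each $\nabla_f^2\ell_i$ is bounded and Lipschitz.

3.3) Near $\theta^*$, each $\nabla f_j^i$ is bounded, and each $\nabla^2f_j^i$ is bounded and Lipschitz.

Assumption 4 of [15] is stronger: it requires $\sum_k\|\theta_k-\theta^*\|<\infty$ and positive definiteness of the individual matrices $\Pi_i(\theta^*)$.

**Theorem 3.** *Let Assumption 3 hold, together with one of the following conditions:*

*(a) $\mathcal S_k=\{1,\dots,N\}$ for all large $k$;*

*(b) $\mathcal S_k$ consists of a prescribed number of independent uniform draws from $\{1,\dots,N\}$, counted with multiplicity, and $\sum_k1/|\mathcal S_k|<\infty$.*

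*Then, almost surely, there is a square-summable sequence $\{q_k\}$ such that*

$$
\|\theta_{k+1}-\theta^*\|\le q_k\|\theta_k-\theta^*\|\quad\text{for all large }k.
$$

*In particular, $\theta_k\to\theta^*$ Q-superlinearly almost surely.*

Theorem 3 of [15] asks for superlinearly increasing sample sizes. If the samples are subsets, their growth ends at the full batch, which is case (a). For unbounded sizes, the proof in [15] specifies the growth by requiring

$$
\sum_k\epsilon_k<\infty,\qquad\sum_k\exp\Big(-\frac{\epsilon_k^2|\mathcal S_k|}{16\kappa^2}\Big)<\infty
$$

for some positive numbers $\epsilon_k$ and a constant $\kappa$. The second condition forces $1/|\mathcal S_k|\le\epsilon_k^2$ eventually, so $\sum_k|\mathcal S_k|^{-1/2}<\infty$ and (b) holds. Thus Theorem 3 contains the original result. Slower schedules with replacement, such as $|\mathcal S_k|\sim k\ln k$, are covered neither there nor here.

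The proof rests on the following lemma. For a symmetric $M\succ0$, define

$$
\|x\|_*^2=x^\top M^{-1}x,\qquad
\phi(\Lambda)=\operatorname{tr}(M^{-1}\Lambda)-\ln\det(M^{-1}\Lambda). \tag{9}
$$

If $\Lambda\succ0$, then $\phi(\Lambda)>0$, since it is the sum of $t-\ln t$ over the positive eigenvalues $t$ of $M^{-1}\Lambda$.

**Lemma 1.** *Let $\Lambda\succ0$ and $u^\top v=1$. Put $\tau=\sqrt{u^\top\Lambda u}$ and $a=\Lambda u/\tau$. Then the BFGS update $\Lambda_+=\Lambda-aa^\top+vv^\top$ is positive definite, and*

$$
\phi(\Lambda_+)-\phi(\Lambda)\le\|v-Mu\|_*^2-\|a-Mu\|_*^2. \tag{10}
$$

This gives BFGS an estimate of the same shape as the Frobenius-norm relation behind the analysis of Broyden's rank-one update [5].

## 5. Conclusion

The three convergence theorems for S2QN follow from two inequalities, one for the objective and one for the BFGS potential. Each is obtained by completing squares and holds along every sample path. Randomness enters only through second moments, which is why the proofs are shorter and the hypotheses weaker.

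---

# Supplementary Material

## A. Proof of Theorem 1

Put

$$
G_k=\nabla\Psi(\theta_k),\quad e_k=g_k-G_k,\quad A_k=B_k+\lambda_kI,\quad
D_k=\alpha_k\|G_k\|^2+\alpha_k^{-1}\|d_k\|^2.
$$

Since $\alpha_k(L+h)\le\frac14$ and $1\le\alpha_k\lambda_k\le2$, we have $I\preceq\alpha_kA_k\preceq\frac94I$. Moreover, $e_k=-(G_k+A_kd_k)$. We complete the square in the usual descent inequality, as is done for scalar step sizes in [12]:

$$
\begin{aligned}
\Psi(\theta_{k+1})-\Psi(\theta_k)
&\le G_k^\top d_k+\tfrac L2\|d_k\|^2\\
&=\tfrac12\big(e_k^\top A_k^{-1}e_k-G_k^\top A_k^{-1}G_k-d_k^\top(A_k-LI)d_k\big)\\
&\le\tfrac12\alpha_k\|e_k\|^2-\tfrac29\alpha_k\|G_k\|^2-\tfrac38\alpha_k^{-1}\|d_k\|^2\\
&\le\tfrac12\alpha_k\|e_k\|^2-\tfrac15D_k.
\end{aligned} \tag{11}
$$

The series $\sum_k\alpha_k\|e_k\|^2$ has expectation at most $\sum_k\alpha_k\sigma_k^2$, so it is finite almost surely. On that event, summing (11) and using $\Psi\ge\Psi_{\inf}$ gives $\sum_kD_k<\infty$.

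Since $\|G_{k+1}-G_k\|\le L\|d_k\|$ and $L\le\alpha_k^{-1}$,

$$
\big|\|G_{k+1}\|^2-\|G_k\|^2\big|\le2L\|G_k\|\|d_k\|+L^2\|d_k\|^2\le2LD_k.
$$

Thus $\|G_k\|^2$ has summable increments and converges. Its limit is zero, because $\sum_k\alpha_k\|G_k\|^2<\infty$ while $\sum_k\alpha_k=\infty$. $\square$

## B. Proof of Theorem 2

Let $\Delta_k=\mathbb E[\Psi(\theta_k)\mid\mathcal F_0]-\Psi_{\inf}$. The PŁ condition gives $\frac15D_k\ge\frac{c\alpha}8(\Psi(\theta_k)-\Psi_{\inf})$, so (11) yields

$$
\Delta_{k+1}\le\Big(1-\frac{c\alpha}8\Big)\Delta_k+\frac\alpha2M_\sigma\zeta^k.
$$

By definition, $\Delta_1\le\mu$. Suppose that $\Delta_k\le\mu\nu^{k-1}$. Using $c\alpha<8$, $M_\sigma\le c\mu/15$ and $\zeta^k\le\nu^{k-1}$, we obtain

$$
\Delta_{k+1}\le\Big(1-\frac{c\alpha}8+\frac{c\alpha}{30}\Big)\mu\nu^{k-1}\le\mu\nu^k.
$$

The claim follows by induction. $\square$

## C. Proof of Theorem 3

We begin with the one-step inequality. The potential of [6] is used in its weighted form (9), as in [14], so no change of variables is required.

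*Proof of Lemma 1.* Following [4], let $T=I+(v-a)u^\top/\tau$. Since $\Lambda u=\tau a$ and $u^\top a=\tau$,

$$
T\Lambda T^\top=\Lambda+(v-a)a^\top+a(v-a)^\top+(v-a)(v-a)^\top=\Lambda_+,
$$

and $\det T=1+u^\top(v-a)/\tau=1/\tau$. Hence $\Lambda_+\succ0$ and $\det\Lambda_+=\tau^{-2}\det\Lambda$. Now $\ln\tau\le\tau-1=u^\top(a-v)$ gives

$$
\begin{aligned}
\phi(\Lambda_+)-\phi(\Lambda)
&=\|v\|_*^2-\|a\|_*^2+2\ln\tau\\
&\le\|v\|_*^2-\|a\|_*^2+2u^\top(a-v)\\
&=\|v-Mu\|_*^2-\|a-Mu\|_*^2. \qquad\square
\end{aligned}
$$

Summation transfers the accuracy of the pairs to the matrices.

**Lemma 2.** *Let $M\succ0$ and $\Lambda_k\succ0$ be symmetric, let $u_k\ne0$, and let (8) hold whenever $u_k^\top v_k>0$. If $\|v_k-Mu_k\|/\|u_k\|$ is square summable, then so is $\|\Lambda_ku_k-Mu_k\|/\|u_k\|$.*

*Proof.* The relative errors tend to zero and $M\succ0$. After discarding finitely many indices, $u_k^\top v_k/\|u_k\|^2$ therefore lies between two positive constants. Multiplying $u_k$ and $v_k$ by a common positive factor changes neither (8) nor the two ratios in the statement. So we may assume $u_k^\top v_k=1$. Then $\|u_k\|$ lies between two positive constants, and $v_k-Mu_k$ is square summable.

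Let $\tau_k$ and $a_k$ be as in Lemma 1. Summing (10) and using $\phi>0$ shows that $a_k-Mu_k$ is square summable. In particular, $a_k$ is bounded and $\tau_k-1=u_k^\top(a_k-v_k)$ is square summable. Hence so is

$$
\Lambda_ku_k-Mu_k=(\tau_k-1)a_k+(a_k-Mu_k). \qquad\square
$$

*Proof of Theorem 3.* We first collect all errors in one square-summable sequence and then derive the rate.

**(1.)** Let $p_{k,i}$ be the fraction of the entries of $\mathcal S_k$ that equal $i$, and put

$$
z_k=\theta_k-\theta^*,\qquad
s_k=\Big(\sum_{i=1}^N\big(p_{k,i}-\tfrac1N\big)^2\Big)^{1/2},\qquad
\varepsilon_k=s_k+\|z_k\|+\|z_{k+1}\|.
$$

In case (a), $s_k=0$ eventually. In case (b), $|\mathcal S_k|p_{k,i}$ is binomial with parameters $|\mathcal S_k|$ and $1/N$. Thus $\mathbb Es_k^2\le1/|\mathcal S_k|$, and $\sum_ks_k^2$ has finite expectation. In both cases, Assumption 3.1 gives $\sum_k\varepsilon_k^2<\infty$ almost surely.

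Fix a sample path with this property. If some $u_k=0$, then $\nabla\Psi(\theta_k)=0$, so the iterates are constant from then on and equal their limit $\theta^*$. We may therefore assume that all $u_k\ne0$.

On a ball around $\theta^*$, the maps $\nabla f_j^i$ and $\nabla_f\ell_i$ have bounded derivatives, namely $\nabla^2f_j^i$ and $\nabla_f^2\ell_i(J_f^i)^\top$. Every factor in (3) is thus bounded and Lipschitz there, and so are finite sums of their products. For large $k$, it follows that

$$
\begin{aligned}
\nabla\Psi(\theta_k)&=\nabla^2\Psi(\theta^*)z_k+O(\varepsilon_k\|z_k\|),\\
H_{\mathcal S_k}(\theta_k)&=\sum_ip_{k,i}H_i(\theta_k)=H(\theta^*)+O(\varepsilon_k),\\
v_k&=\sum_{i,j}p_{k,i}\,\nabla_{f_j}\ell_i(\theta_{k+1})\int_0^1\nabla^2f_j^i(\theta_k+tu_k)\,u_k\,dt\\
&=\Pi(\theta^*)u_k+O(\varepsilon_k\|u_k\|).
\end{aligned} \tag{12}
$$

**(2.)** By (12) and Lemma 2 with $M=\Pi(\theta^*)$, the sequence $\eta_k=\|(\Lambda_k-\Pi(\theta^*))u_k\|/\|u_k\|$ is square summable. We finish with the calculation of Dennis and Moré [8]. From (6) and $z_{k+1}=z_k+u_k$,

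$$
\begin{aligned}
\nabla^2\Psi(\theta^*)z_{k+1}
={}&\big[\nabla^2\Psi(\theta^*)z_k-\nabla\Psi(\theta_k)\big]\\
&+\big[H(\theta^*)-H_{\mathcal S_k}(\theta_k)\big]u_k+\big[\Pi(\theta^*)-\Lambda_k\big]u_k.
\end{aligned}
$$

The matrix $\nabla^2\Psi(\theta^*)$ is invertible and $\|u_k\|\le\|z_k\|+\|z_{k+1}\|$. Hence, by (12), there is a constant $C$ such that

$$
\|z_{k+1}\|\le C(\varepsilon_k+\eta_k)\big(\|z_k\|+\|z_{k+1}\|\big)
$$

for all large $k$. Eventually $C(\varepsilon_k+\eta_k)\le\frac12$, and then $\|z_{k+1}\|\le q_k\|z_k\|$ with the square-summable sequence $q_k=2C(\varepsilon_k+\eta_k)$. $\square$
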